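\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}

\title{Mean-Square Stability of Deep Markov Models:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep Markov model (DMM) draws each state from a Gaussian distribution whose mean and covariance are neural networks of the previous state. Drgo\v{n}a et al.\ (2021) state that a contractive mean network and a bounded variance network make the first two moments converge. In this paper, we show that the statement is false as printed: a planar \texttt{ReLU} model meets all of its hypotheses and has oscillating second moments. We then prove it under the added assumption that the covariance is nonsingular at nonzero states. The operator norm version of the statement also needs its bound on the mean network to be uniform, as a second counterexample shows. The proof consists of a moment bound and one cancellation inequality, and uses no fixed point or ergodic theorem. It needs only growth bounds on the two networks.
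\end{abstract}

\section{Introduction}

Learned models of stochastic dynamics are often simulated far beyond the horizon on which they were trained, so it matters whether their statistics settle down. For linear Gaussian models this is a question of linear algebra, because the mean and covariance obey closed recursions. Deep Markov models \citep{krishnan} replace the linear maps by neural networks, and the recursions no longer close.

The main result of \citet[Theorem~3]{drgona} asserts that simple conditions on the two networks still guarantee convergence of the first two moments. Its proof applies Banach's theorem to the noise-free recursion $\bar\x_{t+1}=\f(\bar\x_t)$. However, the true mean obeys $\E\x_{t+1}=\E\f(\x_t)$, which in general differs from $\f(\E\x_t)$. This gap cannot be closed under the printed hypotheses, because they admit counterexamples.

In this paper, we correct the statement and prove it by following the whole distribution of the state. Our contributions are:
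\begin{enumerate}
\item \textbf{A short proof of the corrected theorem:} we obtain the full original conclusion in every dimension and every $p$-norm, provided that the covariance is nonsingular away from the origin (Theorem~\ref{thm:main}).
\item \textbf{Weaker design constraints:} under this assumption, and with Lipschitz activations, the variance network needs no norm constraint (Corollary~\ref{cor:design}).
\item \textbf{Counterexamples to the printed theorem:} we show that neither the nonsingularity assumption nor the uniformity of the operator norm bound can be omitted (Section~\ref{sec:cases}).
\end{enumerate}

\section{Related Work}

The latent process of a DMM is a nonlinear autoregression with state-dependent noise. Such processes are usually studied through drift conditions and small sets \citep{meyn}. \citet{ferrante} allow locally singular noise, provided that every state can reach the region where it is nonsingular. They verify irreducibility, aperiodicity and the T-chain property, and then invoke the general theory. When the covariance is nonsingular everywhere, one can instead use Harris' theorem, which has a short proof by \citet{hairer}. These results yield a unique invariant law. The conditions of \citet{drgona}, however, permit an absorbing origin together with a second invariant law (Remark~\ref{rem:two}), and we must cover that case.

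The closest result that does so is the Foguel alternative: under suitable positivity assumptions, a Markov operator is either asymptotically stable or sweeps all mass out of compact sets. See \citet{komorowski}, \citet{rudnicki}, and the survey by \citet{pichor}. It is usually derived from the theory of Harris operators. The convergence in law in Theorem~\ref{thm:main} is an instance of this alternative on $\R^n\setminus\{0\}$, and we do not claim that phenomenon as new. \citet{forre} gives a direct convergence proof for positive transition densities, assuming that an invariant density is given. Our simplification is to obtain existence, uniqueness and convergence from one inequality, with no recurrence theory. We know of no earlier correction of the DMM theorem.

The ingredients are classical. Cancelling a common part of two measures is Doeblin's idea. Comparing the laws at consecutive times is the idea behind the zero-two law of \citet{ornstein}. Truncating a law at a multiple of the invariant law is also used by \citet{forre}. Our first counterexample is built on a scalar chain of the kind that \citet{kozdoba} study for deep Gaussian processes, and like them we analyze it on a logarithmic scale.

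\section{Methodology}

We first fix notation for the networks and the model. We then recall the original claim and prove its corrected form. Last, we translate the result into conditions on weights and activations. Throughout, $\|\cdot\|$ denotes a fixed $p$-norm, $1\le p\le\infty$, or the induced operator norm.

\subsection{Neural Networks in Pointwise Affine Form}

A network $\boldsymbol\psi$ alternates affine layers, with weights $\A_0,\dots,\A_d$, and an elementwise activation $\sigma$. We take $\sigma$ to be Lipschitz, as is every activation named by \citet{drgona}. Write $\sigma(z)=s(z)z+\sigma(0)$, where $s(0)$ is $\sigma'(0)$ if this exists and $0$ otherwise. Substituting this identity in each layer gives their pointwise affine form
\begin{equation}\label{eq:pwa}
\boldsymbol\psi(\x)=\A_{\boldsymbol\psi}(\x)\x+\bb_{\boldsymbol\psi}(\x),
\qquad
\A_{\boldsymbol\psi}(\x)=\A_d\boldsymbol\Lambda_{d-1}\A_{d-1}\cdots\boldsymbol\Lambda_0\A_0 .
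\end{equation}
Here $\boldsymbol\Lambda_l$ is the diagonal matrix of the slopes $s(z)$ at the preactivations of layer $l$. The remainder $\bb_{\boldsymbol\psi}(\x)$ is a fixed polynomial in these bounded slopes, so it is bounded in $\x$.

\subsection{Deep Markov Models}

Let $\f:\R^n\to\R^n$ and $\g:\R^n\to\R^{n^2}$ be networks, where $\g(\x)$ lists the entries of a positive semidefinite covariance matrix $L(\x)$. The state evolves by
\begin{equation}\label{eq:dmm}
\x_{t+1}=\f(\x_t)+L(\x_t)^{1/2}\boldsymbol\xi_t ,
\end{equation}
with independent standard Gaussian vectors $\boldsymbol\xi_t$. The emission map plays no role in what follows.

Let $P(\x,\cdot)=\mathcal N(\f(\x),L(\x))$ be the transition kernel and $\mu_t$ the law of $\x_t$, so that $\mu_{t+1}=\mu_tP$. The right side of \eqref{eq:dmm} is continuous in $\x_t$. Hence $\mu\mapsto\mu P$ is continuous for weak convergence, that is, convergence against bounded continuous functions. We call the origin \emph{absorbing} if $P(0,\cdot)=\delta_0$.

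\subsection{Stability of Deep Markov Models}

\begin{definition}[\citealp{drgona}, Definition~2]
The process $\x_t$ is mean-square stable (MSS) if $\E\x_t$ and $\E\x_t\x_t^\top$ have finite limits as $t\to\infty$.
\end{definition}

We call the model globally MSS if this holds for every initial state. The original theorem claims global MSS and gives its hypothesis in two forms, which are not equivalent. In words, it is
\begin{equation}\tag{W}\label{eq:W}
\f\text{ is a contraction and }\g\text{ is bounded},
\end{equation}
where a contraction has Lipschitz constant less than one. In formulas, it is
\begin{equation}\tag{F}\label{eq:F}
\|\A_\f(\x)\|<1\ \text{ for all }\x,
\qquad
\|\A_\g(\x)\|+\frac{\|\bb_\g(\x)\|}{\|\x\|}<1\ \text{ for all }\x\ne0 .
\end{equation}
By Proposition~\ref{prop:periodic} below, even both together are insufficient. We add
\begin{equation}\tag{N}\label{eq:N}
L(\x)\text{ is positive definite for every }\x\in X:=\R^n\setminus\{0\}.
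\end{equation}
The origin has to be exempt, since \eqref{eq:F} gives $\|\g(\x)\|<\|\x\|$ on $X$ and therefore $L(0)=0$.

For a finite signed measure $\eta$ with positive and negative parts $\eta^\pm$, write $\eta(\varphi)=\int\varphi\,d\eta$ and $e(\eta)=\eta^+(\R^n)$. The next lemma expresses that positive and negative mass cancel whenever they share a compact subset of $X$.

\begin{lemma}\label{lem:cancel}
Assume \eqref{eq:N}. Let $\eta_0$ be a finite signed measure and $\eta_t=\eta_0P^t$.
\begin{enumerate}
\item[(a)] The sequence $e(\eta_t)$ is nonincreasing.
\item[(b)] If a subsequence of $\eta_t$ converges weakly to a finite signed measure $\eta$ with $\eta(\R^n)=\eta(\{0\})=0$, then $\eta=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a compact set $K\subset X$, and let $\lambda$ be the uniform law on $[0,1]^n$. The transition density is continuous and positive on $K\times[0,1]^n$, so there is $c>0$ with $P(\x,\cdot)\ge c\lambda$ for all $\x\in K$. Put $m_t=\min\{\eta_t^+(K),\eta_t^-(K)\}$. Both brackets in
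\[
\eta_{t+1}=(\eta_t^+P-cm_t\lambda)-(\eta_t^-P-cm_t\lambda)
\]
are nonnegative measures, so $\eta_{t+1}^+$ is at most the first one. Taking total masses,
\begin{equation}\label{eq:cancel}
e(\eta_{t+1})\le e(\eta_t)-cm_t .
\end{equation}
This proves (a), and summing over $t$ shows that $m_t\to0$.

If $\eta\neq0$ in (b), then $\eta$ takes both signs on $X$. By regularity of Borel measures, there are continuous $\varphi,\chi:\R^n\to[0,1]$, with compact supports in $X$, such that $\eta(\varphi)>0>\eta(\chi)$. Let $K$ be the union of the supports. Then $m_t\ge\min\{\eta_t(\varphi),-\eta_t(\chi)\}$, and the right side has a positive limit along the subsequence. This contradicts $m_t\to0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\f$ and $\g$ be continuous, assume \eqref{eq:N}, and suppose that for some $a\in(0,1)$ and $C<\infty$,
\begin{equation}\label{eq:growth}
\|\f(\x)\|\le a\|\x\|+C,\qquad \|\g(\x)\|\le C(1+\|\x\|)\qquad\text{for all }\x .
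\end{equation}
Then the model \eqref{eq:dmm} is globally MSS. Moreover, $\x_t$ converges in law, and the limit is the same for all initial states other than an absorbing origin.
\end{theorem}

\begin{proof}
\emph{Step 1: a moment bound.} Given $\x_t=\x$, Minkowski's inequality bounds the $L^3$ norm of $\|\x_{t+1}\|$ by $a\|\x\|+C_1(1+\|\x\|)^{1/2}$. Since $a^3<a$, the cube of this is at most $a\|\x\|^3+C_2$. The constants $C_1,C_2$ do not depend on $\x$, so iteration gives
\begin{equation}\label{eq:moment}
\sup_t\E\|\x_t\|^3\le\|\x_0\|^3+\frac{C_2}{1-a}.
\end{equation}
By tightness and uniform integrability, any sequence of laws with bounded third moments has a weakly convergent subsequence, along which the first two moments converge to those of the limit \citep{billingsley}. For nonzero initial states, it therefore suffices to show that all weak limit points of $\mu_t$, over all $\x_0\ne0$, coincide.

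\emph{Step 2: every limit point is invariant.} Let $\mu_{t_k}\to\nu$. Then $\nu=\rho P$, where $\rho$ is any limit point of $\mu_{t_k-1}$. The only Gaussian law with an atom at $0$ is $\delta_0$. So if the origin is not absorbing, neither $\rho P$ nor $\nu P$ has such an atom. If it is absorbing, $P$ leaves the mass at $0$ unchanged. In both cases $(\nu P-\nu)(\{0\})=0$, and the measure $\nu(\{0\})\delta_0$ is invariant. Lemma~\ref{lem:cancel}(b), applied to $\eta_t=\mu_{t+1}-\mu_t$, now gives $\nu P=\nu$. Subtracting the atom shows that $\nu|_X$ is invariant too.

\emph{Step 3: there is only one limit point.} If every limit point is $\delta_0$, there is nothing to prove. Otherwise, normalize some nonzero $\nu|_X$ to an invariant probability measure $\pi$ on $X$. Then $\pi=\pi P$ has a positive Lebesgue density. For any $\x_0\ne0$, the Gaussian law $\mu_1$ thus has a density $w$ with respect to $\pi$. By Lemma~\ref{lem:cancel}(a), for $t\ge1$, $M>0$ and continuous $\varphi:\R^n\to[0,1]$,
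\[
\mu_t(\varphi)-M\pi(\varphi)\le e(\mu_t-M\pi)\le e(\mu_1-M\pi)=\int(w-M)^+\,d\pi .
\]
The bound on the left side passes to any limit point $\nu'$ of $\mu_t$. Letting $\varphi\downarrow\mathbf 1_{\{0\}}$ and then $M\to\infty$ gives $\nu'(\{0\})=0$. Since $\nu'$ is invariant, Lemma~\ref{lem:cancel}(b) applies to the constant sequence $\eta_t=\nu'-\pi$, and $\nu'=\pi$.

Finally, let $\x_0=0$. Either the process stays at $0$, or $\x_1$ is Gaussian and almost surely nonzero. In the second case, condition on $\x_1$ and use dominated convergence, with the bound \eqref{eq:moment}.
\end{proof}

\begin{remark}\label{rem:bounded}
The same conditioning gives MSS for any random $\x_0$ that is independent of the noise and has a finite second moment. Also, Step~1 does not use \eqref{eq:N}. Under \eqref{eq:growth} alone, the first two moments therefore stay bounded.
\end{remark}

\subsection{Design of Stable Deep Markov Models}

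We now recover both forms of the original theorem, and also the layerwise criterion of \citet[Corollary~5]{drgona}.

\begin{corollary}\label{cor:design}
A DMM with Lipschitz activations that satisfies \eqref{eq:N} is globally MSS in each of the following cases:
\begin{enumerate}
\item[(i)] $\f$ is a contraction, as in \eqref{eq:W};
\item[(ii)] $\sup_\x\|\A_\f(\x)\|<1$;
\item[(iii)] $\|\A_\f(\x)\|<1$ for all $\x$, as in \eqref{eq:F}, and the activation of $\f$ is \texttt{ReLU}, \texttt{LeakyReLU}, \texttt{tanh} or \texttt{Sigmoid};
\item[(iv)] every layer of $\f$ satisfies $\|\A_l\|<1$, and $\|\boldsymbol\Lambda_l\|\le1$ for all inputs.
\end{enumerate}
\end{corollary}

\begin{proof}
We check \eqref{eq:growth}. The network $\g$ is Lipschitz, so it grows at most linearly. In case (i), $\|\f(\x)\|\le a\|\x\|+\|\f(0)\|$ with $a<1$. Case (ii) follows from \eqref{eq:pwa}, since $\bb_\f$ is bounded. In case (iii), either $\A_\f$ takes finitely many values and (ii) applies, or $\f$ is bounded. Case (iv) implies (ii), because $\|\A_\f(\x)\|\le\prod_l\|\A_l\|$.
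\end{proof}

\section{Case Studies}\label{sec:cases}

The two examples in this section show why the printed statement has to change. Both use the \texttt{ReLU} network
\[
h(u)=\min\{|u|,1\}=u^++(-u)^+-(u-1)^+-(-u-1)^+ .
\]
In its form \eqref{eq:pwa}, the slope lies in $\{-1,0,1\}$ and the remainder is $\mathbf 1_{\{|u|>1\}}\le|u|$.

\subsection{Effect of Singular Covariances}

\begin{proposition}\label{prop:periodic}
Let $n=2$, $\f=0$, and
\[
L(u,v)=\frac19\begin{pmatrix}h(v)&0\\0&h(u)\end{pmatrix}.
\]
For every $p$, this model satisfies \eqref{eq:W} and \eqref{eq:F}, and it can be realized by \texttt{ReLU} networks whose weight matrices all have norm less than one. Started at $\x_0=(1,0)$, it is not MSS. Hence Theorem~3 and Corollary~5 of \citet{drgona} are false as stated.
\end{proposition}

\begin{proof}
Realize $\f$ with zero weights and biases. Condition \eqref{eq:W} is clear. The matrix $\A_\g(\x)$ has at most one nonzero entry in each row and column, of modulus $1/9$, and $\|\bb_\g(\x)\|\le\|\x\|/9$. The second expression in \eqref{eq:F} is thus at most $2/9$. The two weight matrices of $\g$ have norms $4^{1/p}$ and $4^{1-1/p}/9$. By positive homogeneity of \texttt{ReLU}, we can rescale the layers so that both norms equal $2/3$, without changing $\g$, $\A_\g$ or $\bb_\g$.

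From a point on one coordinate axis, the process jumps to the other axis. Thus $\x_t=(u_t,0)$ for even $t$ and $\x_t=(0,u_t)$ for odd $t$, where
\begin{equation}\label{eq:scalar}
u_0=1,\qquad u_{t+1}=\tfrac13\sqrt{h(u_t)}\,\zeta_t ,
\end{equation}
and the $\zeta_t$ are independent standard Gaussians. Let $\gamma=-\E\log h(\zeta_0/3)$, which is finite because $\log|z|$ is integrable near $0$. From $h(yz)\ge h(y)h(z)$ we get
\[
\E\log h(u_{t+1})\ge\tfrac12\,\E\log h(u_t)-\gamma .
\]
By induction $\E\log h(u_t)\ge-2\gamma$, and Jensen's inequality gives $\E u_t^2\ge\E h(u_t)^2\ge\exp(-4\gamma)$. The $(1,1)$ entry of $\E\x_t\x_t^\top$ is therefore at least $\exp(-4\gamma)$ at even times and zero at odd times.
\end{proof}

In this example $L$ is singular only on the two axes. So \eqref{eq:N} cannot be weakened to nonsingularity almost everywhere.

\begin{remark}\label{rem:two}
The scalar model \eqref{eq:scalar} satisfies \eqref{eq:W}, \eqref{eq:F} and \eqref{eq:N}. It has the invariant law $\delta_0$ and, by the proof of Theorem~\ref{thm:main}, another one with second moment at least $\exp(-4\gamma)$. So the exception for an absorbing origin is needed, and $P$ need not be a strict contraction in any metric on probability laws.
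\end{remark}

\subsection{Effect of a Nonuniform Norm Bound}

\begin{proposition}\label{prop:softplus}
Let $n=1$, and take the \texttt{Softplus} mean network $f(x)=1+\log(1+\exp x)$ and the variance network $g=h/9$. This model satisfies \eqref{eq:F} and \eqref{eq:N}, but it is not MSS from any initial state.
\end{proposition}

\begin{proof}
The number $A_f(x)$ is a secant slope or a derivative of \texttt{Softplus}, so it lies in $(0,1)$. The second expression in \eqref{eq:F} is again at most $2/9$, and $g(x)>0$ for $x\ne0$. However, $f(x)>x+1$, so $\E x_t\ge x_0+t$.
\end{proof}

\section{Conclusion}

A contractive mean and a bounded covariance keep the first two moments of a DMM bounded, but need not make them converge. They do converge once the covariance is nonsingular away from the origin. The proof needs only the moment bound \eqref{eq:moment}, which supplies limit points, and the cancellation inequality \eqref{eq:cancel}, which shows that they are invariant and equal.

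\section{Limitations}

We have not proved the theorem of \citet{drgona} as printed, and Section~\ref{sec:cases} shows that this is impossible. Our version adds \eqref{eq:N} and, outside the activations in Corollary~\ref{cor:design}(iii), requires the first bound in \eqref{eq:F} to be uniform. The original paper nominally allows arbitrary activations. We require continuous networks in Theorem~\ref{thm:main} and Lipschitz activations in Corollary~\ref{cor:design}. The proof gives no rate of convergence. Finally, \eqref{eq:N} is not the only possible repair, and the supplementary material gives another.

\appendix
\section{Supplementary Material}

\subsection{Nonsingularity at the Fixed Point}

For a contraction, it is enough to check a single covariance matrix. This case also falls within the framework of \citet{ferrante}. We include it because the same short argument applies.

\begin{proposition}
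Let $\f$ be a contraction with fixed point $\x^*$, and let $\g$ be continuous with at most linear growth. If $L(\x^*)$ is positive definite, then the model is globally MSS.
\end{proposition}

\begin{proof}
As in Lemma~\ref{lem:cancel}, there are $c>0$ and an open ball $B$ around $\x^*$ with $P(\x,\cdot)\ge c\lambda$ on $B$. Given a compact set $K\subset\R^n$, choose $k$ such that the $k$th iterate of $\f$ maps $K$ into $B$. By continuity and compactness, there is $\delta>0$ such that $\x_k\in B$ whenever $\x_0\in K$ and $\|\boldsymbol\xi_0\|,\dots,\|\boldsymbol\xi_{k-1}\|<\delta$. Hence $P^{k+1}(\x,\cdot)\ge c'\lambda$ on $K$ for some $c'>0$.

The derivation of \eqref{eq:cancel} now gives $e(\eta_{t+k+1})\le e(\eta_t)-c'm_t$, so again $m_t\to0$. Since $K$ may now contain the origin, Lemma~\ref{lem:cancel}(b) holds without the condition $\eta(\{0\})=0$. Applied to $\mu_{t+1}-\mu_t$, it shows that every limit point is invariant. Applied to the difference of two limit points, it shows that they are equal. Step~1 of Theorem~\ref{thm:main} completes the proof.
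\end{proof}

\end{document}
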